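# Causal Discovery Without Latent Variables: When Single-Parent Decoding Recovers Teleconnections and Varimax Invents Them

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for causal representation learning usually assume that finitely many latent variables generated the data. Climate fields are not generated this way, yet the long edges of graphs learned from them are read as teleconnections. We study when this reading is correct. Our model is a field on a closed surface with a Matérn-type covariance, a fixed wind, linear local dynamics and smooth remote interactions. At the population level, we prove that the least-squares linear single-parent decoder with $d_z$ latents divides the surface into localized regions. Between regions that the wind does not connect, the rescaled edge weights converge uniformly to the true interventional effects, at every lag, as $d_z\to\infty$. With Gaussian noise and one lag, convergence in mean also holds for nonlinear teleconnections that act through finitely many indices. We then show that the standard alternative can fail. Take a damped rigid rotation of the sphere, which has no teleconnections, and keep whole eigenspaces of leading principal components. Every orthogonal rotation of these components, including Varimax, gives for most winds remote edges of total squared weight at least of order $\sqrt{d_z}$. For single-parent decoding, this weight tends to zero.

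## 1 Introduction

A teleconnection is an influence of one part of the climate system on a distant part. To find teleconnections, scientists compress a gridded field into a few dozen time series, estimate a causal graph over them, and draw the graph on a map. The compression is commonly done with Varimax-rotated principal components [2, 3, 4]. Brouillard et al. [1] proposed *single-parent decoding* instead: each location is assigned to one latent variable. They proved that the latents and their graph are identifiable when the data have this structure.

The atmosphere does not have this structure. Pressure varies at all scales, and winds carry anomalies across any boundary that one draws. The detail lost in the compression then acts as a hidden confounder. Brouillard et al. list misspecification among the questions they leave open, and they observe that their regions are localized although nothing enforces it. Whether a long edge in the resulting graph is a physical influence cannot be decided within a model that assumes the latents exist.

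In this paper, we take the field itself as the causal system and treat the representation as an approximation. We show that single-parent decoding recovers remote causal effects even though its generative assumption is false. We also show that the choice of representation matters. In the well-specified linear experiments of [1], single-parent decoding and Varimax perform similarly. On a continuous field, the false remote signal can vanish for the first and diverge for the second.

**Contributions.** All results concern population quantities and linear decoders.

1. For fields with Matérn-type covariance, every least-squares single-parent decoder with many latents has localized regions of comparable size (Theorem 1).
2. Under a fixed wind and linear dynamics, its remote edges converge to the true teleconnection kernels. The rate is $d_z^{-1/2}$ for mean-square differentiable fields (Theorem 2). We extend this to a class of nonlinear teleconnections with Gaussian noise and one lag (Theorem 3).
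3. For isotropic fields under damped rigid rotation of the sphere, every orthogonal rotation of the leading eigenspaces creates false remote edges for most winds (Theorem 4, Corollary 5).

## 2 Related Work

**Causal representation learning.** Identifiability is known under anchor features [5], single-parent decoding [1], and more general conditions on the support of the decoder [6, 7, 8]. These results assume that a finite latent vector generates the data. The benchmark of [4] likewise builds finitely many modes into its model. To our knowledge, no earlier result shows that a graph over learned regions recovers the causal effects of a field with no such modes.

**Aggregation and climate networks.** Aggregation can destroy conditional independences [9], and exact abstractions require special structure [10, 11]. Dommenget and Latif [12] show by example that principal components and their Varimax rotations can suggest patterns with no physical counterpart. Haas et al. [13] study false links caused by sampling error. The false edges of Theorem 4 persist with infinite data and under every orthogonal rotation.

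**Tools.** Theorem 1 uses the link between orthogonal nonnegative factorization and spherical clustering [14], and an exchange argument of the kind used for optimal quantizers [15]. Lemma 6 is a form of the screening effect in kriging [16]. Exponential screening is known when the precision is a differential operator [17, 18]. Teleconnections make the precision nonlocal, so we use commutators, in the spirit of [19]. Theorem 3 uses a Bismut-type integration by parts. Theorem 4 was suggested by the Nielsen–Ninomiya obstruction to local discretizations of transport [20]. Its proof uses the classical selection rules for vector operators.

## 3 Single-Parent Decoding of a Continuous Field

Let $M$ be a closed, connected, smooth Riemannian surface, such as the sphere. We write $d$ for distance, $|R|$ for area, $\langle\cdot,\cdot\rangle$ for the $L^2$ product, and $\|g\|_r=\|(1-\Delta)^{r/2}g\|_{L^2}$ for the norm of $H^r$.

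We use four standard facts about scalar or matrix pseudodifferential operators (ΨDOs) of type $(1,0)$ [21].

- **(F1)** A ΨDO of order $r$ is bounded from $H^q$ to $H^{q-r}$ for all $q$. Its kernel is smooth off the diagonal.
- **(F2)** Its commutator with a smooth scalar function has order $r-1$.
- **(F3)** If it is elliptic and invertible, its inverse is a ΨDO of order $-r$.
- **(F4)** Conjugation by a diffeomorphism preserves the class of ΨDOs, their order and ellipticity.

### 3.1 Generative Model

**Covariance.** Fix $m>1$. A covariance operator $\Sigma$ is of *Matérn type* if it is an elliptic ΨDO of order $-2m$ and $\langle g,\Sigma g\rangle\asymp\|g\|_{-m}^2$. The prototype is $(1-\Delta)^{-m}$. The class allows anisotropy, spatially varying parameters and arbitrary smooth long-range correlations. These covariances have infinite rank, so no linear decoder with finitely many latents reproduces the field.

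The field's increments over a distance $t$ have size
$$
\omega(t)=t^{m-1}\ \ (m<2),\qquad \omega(t)=t\sqrt{\log(e+1/t)}\ \ (m=2),\qquad \omega(t)=t\ \ (m>2).
$$

**Transition model.** The *wind* is a smooth diffeomorphism $\Phi$ of $M$. It transports functions by $Tg=g\circ\Phi^{-1}$.

**Assumption 1.** The fields $x^t\in L^2(M)$ form a centered stationary process with finite second moments, and
$$
x^t=\sum_{k=1}^{\tau}D_kT^kx^{t-k}+\varepsilon^t. \tag{1}
$$
Each $D_k$ is a ΨDO of order $0$, and $\varepsilon^t$ is uncorrelated with the past. The transported past $y=(T^kx^{t-k})_{k=1}^\tau$ has a covariance $\Sigma$ of Matérn type.

The operators $D_k$ can include spatially varying damping, diffusion, and any smooth kernel. The noise need not be Gaussian and may be correlated across the whole surface.

**Teleconnections.** Let $K_k(s,s')$ be the kernel of $D_kT^k$. It is smooth where $s\ne\Phi^k(s')$. There, it is the direct effect on $x^t(s)$ of a unit impulse added to $x^{t-k}$ at $s'$. This is the quantity we want to recover.

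**Example 1.** Take $\tau=1$, an isometry $\Phi$, and noise covariance $Q=(1-\Delta)^{-m}$. Let $A=D_1T=\rho T+\mathcal S$, where $0\le\rho<1$ and $\mathcal S$ is any operator with a smooth kernel such that $A$ has spectral radius below one. Then Assumption 1 holds.

Indeed, $A^n=\rho^nT^n+\sum_{l<n}\rho^lT^l\mathcal SA^{n-1-l}$ decays geometrically on every $H^r$ with $r\geq0$. With $C_0=Q/(1-\rho^2)$, the stationary covariance is
$$
C=C_0+\sum_{n\ge0}A^n(AC_0A^*+Q-C_0)A^{*n}.
$$
The sum has a smooth kernel and $C\ge Q$, so $C$ and $\Sigma=TCT^*$ are of Matérn type.

### 3.2 Inference

**Regions.** Following the constraints of [1], a *single-parent decoder* is a family $W=(w_1,\dots,w_{d_z})$ of nonnegative orthonormal functions on $M$. Its regions $R_j=\{w_j>0\}$ are disjoint up to null sets. Its latents are $z^t=W^*x^t$, that is, $z_j^t=\langle w_j,x^t\rangle$. We call $W$ *optimal* if it minimizes
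$$
\mathbb E\|x^t-WW^*x^t\|_0^2. \tag{2}
$$

**Graph.** Let $B^k_{ij}$ be the coefficient of $z_j^{t-k}$ in the least-squares regression of $z_i^t$ on $z^{t-1},\dots,z^{t-\tau}$.

This is a two-stage least-squares version of the linear model that [1] fits to sea-level pressure. Neither stage uses the wind or the distances between locations.

### 3.3 Identifiability Analysis

Put $h=d_z^{-1/2}$. We call $W$ *$\Lambda$-regular* if there are points $s_j$ such that, up to null sets, the regions partition $M$ and
$$
\mathrm{Ball}(s_j,h/\Lambda)\subset R_j\subset \mathrm{Ball}(s_j,\Lambda h),\qquad \big||R_j|^{1/2}w_j-1\big|\le\Lambda\,\omega(h)\ \text{ on }R_j .
$$

**Theorem 1 (Learned regions are local).** *Let $x$ be a centered random field with $\mathrm{Var}\langle g,x\rangle\asymp\|g\|_{-m}^2$, as holds under Assumption 1. There is a $\Lambda$ such that, for all large $d_z$, an optimal decoder exists and every optimal decoder is $\Lambda$-regular.*

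The proof is in Appendix A. Localization therefore follows from the covariance alone. It is not by itself evidence that the regions are physical units.

Fix $\delta>0$. A pair $(i,j)$ is *remote at lag $k$* if $d(s_i,\Phi^k(s_j))\ge\delta$. If the wind moves points by at most $v$ per step, every pair at distance $kv+\delta$ or more is remote. From now on, the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the model, $\Lambda$ and $\delta$. They do not depend on $d_z$, $W$ or the regions involved.

**Theorem 2 (Remote edges are causal effects).** *Suppose Assumption 1 holds and $W$ is $\Lambda$-regular. For all large $d_z$, all $k\le\tau$, and all pairs $(i,j)$ remote at lag $k$,*
$$
\left|\frac{B^k_{ij}}{\sqrt{|R_i||R_j|}}-K_k(s_i,s_j)\right|\lesssim\omega(d_z^{-1/2}).
$$

The proof is in Appendix B. By Theorem 1, the result applies to every optimal decoder. Thresholding the rescaled weights at a level $\theta$ keeps every remote edge with $|K_k|>\theta+o(1)$ and none with $|K_k|<\theta-o(1)$. The place, lag, sign and strength of a teleconnection are all recovered.

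Informally, $B^k_{ij}$ is exactly the effect on region $i$ of one particular perturbation of the past fields. That perturbation raises $z_j^{t-k}$ by one and fixes the other latents. We prove that it is concentrated near region $j$ and its images under the wind, even when the field has long-range correlations.

**Nonlinear teleconnections.** The strength of a teleconnection may depend on the state. Consider
$$
x^t=Ax^{t-1}+\mathcal N(x^{t-1})+\varepsilon^t,\qquad \mathcal N(x)=\sum_{n=1}^q a_n\,\theta_n\big(\langle b_1,x\rangle,\dots,\langle b_q,x\rangle\big), \tag{3}
$$
where $A=D_1T$ is as in (1).

**Assumption 2.** The functions $a_n,b_n$ are smooth. Each $\theta_n$ is $C^2$ and bounded, with bounded first and second derivatives. The process is stationary, and $\varepsilon^t$ is a centered Gaussian with covariance $Q$, independent of the past. The norms of the powers $A^n$ are summable on $L^2$ and on $H^{2m+2}$. Both $Q$ and $C=\sum_{n\ge0}A^nQA^{*n}$ are of Matérn type.

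The operators $A$ and $Q$ of Example 1 satisfy these conditions, and $\mathcal N$ need not be small. Let $K_x$ be the kernel of the derivative $A+\mathcal N'(x)$.

**Theorem 3 (State-dependent effects).** *Under Assumption 2, Theorem 1 applies to $x^t-\mathbb Ex^t$. Let $W$ be $\Lambda$-regular and $G_i(z)=\mathbb E[z_i^{t+1}\mid z^t=z]$. For all large $d_z$ and all pairs $(i,j)$ remote at lag $1$,*
$$
\mathbb E\left|\frac{\partial_jG_i(z^t)}{\sqrt{|R_i||R_j|}}-K_{x^t}(s_i,s_j)\right|\lesssim\omega(d_z^{-1/2}).
$$

The proof is in Appendix C.

## 4 Comparison to Varimax-PCMCI

**Setting.** Let $M=S^2$ and $C=(1-\Delta)^{-m}$. The wind is a rigid rotation $g\in SO(3)$, with transport operator $T_g$. Let $D$ multiply the spherical harmonics of degree $n$ by $\rho_n\in(0,1)$. Consider the stationary process
$$
x^t=DT_gx^{t-1}+\varepsilon^t, \tag{4}
$$
with independent Gaussian noise of covariance $(1-D^2)C$.

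The covariance of $x^t$ is $C$ for every $g$. Its leading $d_z=(L+1)^2$ principal components span the space $\mathcal H_L$ of harmonics of degree at most $L$. Varimax, or any other orthogonal rotation, selects a real orthonormal basis $v_1,\dots,v_{d_z}$ of $\mathcal H_L$. Each component is then drawn at some point $s_j$ of the map. Both choices are made from $C$, so they do not depend on $g$.

The scores $\langle v_j,x^t\rangle$ follow an exact first-order autoregression with coefficients
$$
B_{ij}(g)=\langle v_i,DT_gv_j\rangle .
$$
The same is true if the components are standardized before the rotation, because $C$ commutes with $DT_g$. A consistent causal discovery method therefore returns the graph of $B(g)$, and further lags change nothing. Define the *remote weight*
$$
S(g)=\sum_{(i,j):\ d(s_i,\,gs_j)\ge\delta}B_{ij}(g)^2 .
$$

**Theorem 4 (No rotation is local).** *There is an absolute constant $c$ with the following property. For every $L$, every real orthonormal basis of $\mathcal H_L$, every choice of points $s_j$, and all $\delta,\eta>0$, a uniformly random $g\in SO(3)$ satisfies*
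$$
\mathbb P\Big[S(g)\le\eta^2\sqrt{d_z}\Big]\le \frac{c\,(\delta+\eta)}{\rho_L}.
$$

The proof is in Appendix D. The bound involves only $\rho_L$, so diffusion is allowed as long as the finest retained scale keeps some memory over one step.

**Corollary 5 (Separation).** *Let $D=\rho\,\mathrm{Id}$ in (4), so that there are no teleconnections. Fix $\alpha\in(0,1)$, put $\delta=\alpha\rho/(2c)$, and let $d_z\to\infty$ through the squares.*

1. *For every $g$, the remote weight of an optimal single-parent decoder is $O(\omega(d_z^{-1/2})^2)$, which tends to zero.*
2. *For every orthogonal rotation and placement of the principal components, $S(g)>\delta^2\sqrt{d_z}$ on a set of winds of probability at least $1-\alpha$.*

*Proof.* Assumption 1 holds, and $K_1$ vanishes on remote pairs. By Theorems 1 and 2, each of the at most $d_z^2$ remote coefficients is $O(\omega(h)/d_z)$. This gives the first claim. The second is Theorem 4 with $\eta=\delta$. ∎

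For $m>2$, the orders of magnitude are as follows.

| Remote edges | Total squared weight | Largest weight |
|---|---|---|
| False, single-parent decoding | $\lesssim d_z^{-1}$ | $\lesssim d_z^{-3/2}$ |
| A real teleconnection (Theorem 2) | $\asymp1$ | $\asymp d_z^{-1}$ |
| False, rotated components, most winds | $\gtrsim d_z^{1/2}$ | $\gtrsim d_z^{-3/4}$ |

## 5 Discussion

For the fields studied here, single-parent decoding is justified without any true latent variables. It finds local regions, and local regions keep the confounding caused by aggregation at short range. Rotated principal components can spread the effect of truncation across the globe. Their matrix $B(g)$ describes the scores correctly, and the error lies in reading it as a graph between places.

The results have limits. They are asymptotic in $d_z$ and give no finite-sample bound. The wind is fixed and the decoder is linear. We make no claim about edges that follow the wind. Theorem 1 concerns the loss (2), not the joint variational objective of [1]. Theorems 2 and 3, however, apply to the latents $W^*x^t$ of any regular decoder, and regularity can be inspected in a fitted model. Theorem 4 is a counterexample within an isotropic family, and does not say that Varimax fails on every field.

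## A Geometry of the Learned Regions

We prove Theorem 1. Here $\|\cdot\|$ and $(\cdot,\cdot)$ denote the norm and inner product of square-integrable random variables. With $\nu=\min(m-1,1/2)$, we have
$$
\lambda^\nu\omega(t)\le\omega(\lambda t)\le\lambda\,\omega(t)\qquad(\lambda\ge1).
$$
In particular, $\omega(t)\lesssim\omega(t')$ is equivalent to $t\lesssim t'$.

**Step 1: Point values.** Since $m>1$, the evaluation functional $\mathrm{ev}_s$ lies in $H^{-m}$. So $x(s)$ is a well-defined random variable, and $\sigma(s)=\|x(s)\|\asymp1$. For nearby points in a chart,
$$
\|\mathrm{ev}_s-\mathrm{ev}_{s'}\|_{-m}^2\asymp\int_{\mathbb R^2}\frac{|1-e^{i\xi\cdot(s-s')}|^2}{(1+|\xi|^2)^m}\,d\xi\asymp\omega(d(s,s'))^2,
$$
as one sees by splitting the integral at $|\xi|=1/d(s,s')$. By compactness, $\|x(s)-x(s')\|\asymp\omega(d(s,s'))$ for all pairs.

Put $\varphi(s)=x(s)/\sigma(s)$. Then
$$
\|\varphi(s)-\varphi(s')\|\asymp\omega(d(s,s')). \tag{A.1}
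$$
The upper bound holds because $\sigma\asymp1$. For the lower bound, apply $\mathrm{ev}_s/\sigma(s)-\mathrm{ev}_{s'}/\sigma(s')$ to the constant function. This gives $|\sigma(s)-\sigma(s')|\lesssim\|\varphi(s)-\varphi(s')\|$, and hence $\|x(s)-x(s')\|\lesssim\|\varphi(s)-\varphi(s')\|$.

**Step 2: A clustering problem.** For random variables $e_1,\dots,e_{d_z}$ of unit norm, called *centers*, let
$$
\mathcal E(e)=\int_M\sigma(s)^2\min_j\big[1-(\varphi(s),e_j)_+^2\big]\,ds .
$$
The integrand is the squared distance from $x(s)$ to the union of the rays $\mathbb R_{\ge0}e_j$. On unit balls, $\mathcal E$ is weakly sequentially continuous by dominated convergence. Normalizing the centers, or replacing a zero center by a unit vector, does not increase it. So a minimizer exists, and we fix one.

Let $r(s)=\min_j\|\varphi(s)-e_j\|$. The integrand equals $\sigma^2q(r)$, where $q(t)=1-(1-t^2/2)_+^2$. On $[0,2]$, we have $t^2/4\le q(t)\le t^2$ and $0\le q'(t)\le2t$. Partition $M$ into cells $V_j$ according to the nearest center, breaking ties by index.

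Define $\ell$ by $\omega(\ell)=\max r$. By (A.1), the set of points for which $e_j$ is a nearest center has diameter $\lesssim\ell$. These $d_z$ sets cover $M$, so $\ell\gtrsim h$.

**Key idea.** Any center could be moved to the worst-served point. Deleting a center must therefore cost at least as much as a new center would gain there.

**Step 3: Every center is costly to delete.** Let $\Delta_j$ be the increase of $\mathcal E$ when $e_j$ is deleted, and let $s_*$ maximize $r$. On a ball of radius $\asymp\ell$ around $s_*$, we have $\|\varphi(s)-\varphi(s_*)\|\le\omega(\ell)/8$, and hence $r(s)\ge7\omega(\ell)/8$. After deleting $e_j$, inserting the center $\varphi(s_*)$ lowers $q$ by at least $\omega(\ell)^2/8$ on this ball. By optimality,
$$
\Delta_j\gtrsim\ell^2\omega(\ell)^2\qquad\text{for every }j. \tag{A.2}
$$

**Step 4: Some center is cheap to delete.** Placing centers on a net of mesh $O(h)$ shows that $\mathcal E\lesssim\omega(h)^2$. By Markov's inequality, at least half of the cells satisfy both
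$$
|V_j|\lesssim h^2\qquad\text{and}\qquad\int_{V_j}r^2\lesssim h^2\omega(h)^2 .
$$
For each such $j$, let $p_j\in M$ minimize $\|\varphi(\cdot)-e_j\|$, with minimum $t_j$. By a volume argument, two of these indices satisfy $d(p_j,p_k)\lesssim h$. Order them so that $t_k\le t_j$. For $s\in V_j$ we have $t_j\le r(s)$, so
$$
\|\varphi(s)-e_k\|\le r(s)+t_j+O(\omega(h))+t_k\le3r(s)+O(\omega(h)).
$$
Thus $\Delta_j\lesssim h^2\omega(h)^2$. With (A.2), this gives $\ell\asymp h$.

**Step 5: Every cell contains a ball.** Fix $j$ and let $r_j(s)=\min_{k\ne j}\|\varphi(s)-e_k\|$. The cell $V_j$ has diameter $O(h)$, so each of its points is within $O(h)$ of another cell. Hence $r_j\lesssim\omega(h)$ on $V_j$. By (A.2),
$$
h^2\omega(h)^2\lesssim\Delta_j=\int_{V_j}\sigma^2\,[q(r_j)-q(r)]\lesssim h^2\omega(h)\sup_{V_j}(r_j-r).
$$
So some $s_j\in V_j$ has $r_j(s_j)-\|\varphi(s_j)-e_j\|\gtrsim\omega(h)$. By (A.1), $e_j$ is the unique nearest center on a ball of radius $\asymp h$ around $s_j$.

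**Step 6: Back to decoders.** For large $d_z$, the function $(x(s),e_j)=\sigma(s)(1-r(s)^2/2)$ is positive on $V_j$. Its restrictions to the cells, normalized, form a decoder with loss at most $\min\mathcal E$.

Conversely, take any decoder and set $e_j=z_j/\|z_j\|$. For almost every $s$, the reconstruction $\sum_jw_j(s)z_j$ lies on one of the rays. So the loss is at least $\mathcal E(e)$.

It follows that optimal decoders exist. For each of them, $e$ minimizes $\mathcal E$, and the reconstruction is almost everywhere a point of the rays nearest to $x(s)$. This point is nonzero because $r\lesssim\omega(h)$. Up to null sets, the regions therefore cover $M$, and on $R_j$ the center $e_j$ is nearest and $w_j\propto\sigma(1-r^2/2)$.

Steps 4 and 5 give the two balls. On $R_j$, the function $\sigma(1-r^2/2)$ is constant up to a factor $1+O(\omega(h))$, which gives the bound on $w_j$. ∎

## B Recovery of Teleconnections

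Let $W$ be $\Lambda$-regular, let $\Sigma$ be any Matérn-type covariance on $\mathbb R^\tau$-valued functions, and let $J=\Sigma^{-1}$. By the Lax–Milgram lemma and (F3), $J$ is a ΨDO of order $2m$ with $\langle g,Jg\rangle\asymp\|g\|_m^2$.

For an index $a=(k,j)$, put
$$
R_a=\Phi^k(R_j),\qquad s_a=\Phi^k(s_j),\qquad\gamma_a=|R_j|^{1/2}\,\mathrm{Jac}\,\Phi^k(s_j)\asymp h,
$$
where $\mathrm{Jac}$ is the absolute Jacobian. Let $u_a$ have $k$-th component $(T^{-k})^*w_j$ and all other components zero. Then $\langle u_a,y\rangle=z_j^{t-k}$.

For each $k$, the sets $R_a$ partition $M$ and lie between two balls of radius $\asymp h$ around $s_a$. Since $h\lesssim\omega(h)$, the nonzero component of $u_a$ satisfies
$$
\gamma_au_a=\big(1+O(\omega(h))\big)\mathbf 1_{R_a}. \tag{B.1}
$$
Let $U$ have columns $u_a$, let $\mathbf e_a$ be a coordinate vector, and define
$$
\psi_a=\Sigma U(U^*\Sigma U)^{-1}\mathbf e_a,\qquad\text{so that}\qquad U^*\psi_a=\mathbf e_a .
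$$

**Lemma 6 (Screening).** *For $n=0,1,2,3$, we have $\|d(\cdot,s_a)^n\psi_a\|_0\lesssim h^{\min(n,2m)}$.*

*Proof.* Put $\|g\|_*=\|g\|_0+h^m\|g\|_m$, and let $\|\cdot\|_*'$ be the dual norm. Note that $h^r\|g\|_r\lesssim\|g\|_*$ for $0\le r\le m$.

**Step 1.** We claim that
$$
\|g\|_0\lesssim|U^*g|+h^m\|g\|_m. \tag{B.2}
$$
On the outer ball of $R_a$, Poincaré's inequality bounds the $L^2$ distance from $g_k$ to its mean $\bar g$ by $O(h)\|\nabla g_k\|_{L^2(\mathrm{ball})}$. Since $\int u_a\asymp h$ and $\|u_a\|_0\asymp1$, it follows that $h|\bar g|\lesssim|\langle u_a,g\rangle|+h\|\nabla g_k\|_{L^2(\mathrm{ball})}$.

The outer balls have bounded overlap because the inner balls are disjoint. Summing squares gives $\|g\|_0\lesssim|U^*g|+h\|g\|_1$. As $m>1$, we have $h\|g\|_1\le\epsilon\|g\|_0+O_\epsilon(h^m\|g\|_m)$ for every $\epsilon>0$. This proves (B.2).

**Step 2.** For every vector $\zeta$ there is a $g_\zeta$ with $U^*g_\zeta=\zeta$ and $\|g_\zeta\|_*\lesssim|\zeta|$.

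To see this, place in component $k$ a nonnegative smooth bump $f_a$ of width $\asymp h$ inside the inner ball of $R_a$, scaled so that $\langle u_a,f_a\rangle=1$. Its height is $\asymp1/h$. Set $g_\zeta=\sum_a\zeta_af_a$. The supports within a component are disjoint, so $h^r\|g_\zeta\|_r\lesssim|\zeta|$ for each fixed integer $r\geq0$. Interpolation gives the bound for $r=m$.

**Step 3.** Define $\mathcal L(g,\mu)=(h^{2m}Jg+U\mu,\ U^*g)$. If $\mathcal L(g,\mu)=(f,\zeta)$, then
$$
\|g\|_*+|\mu|\lesssim\|f\|_*'+|\zeta|. \tag{B.3}
$$
Indeed, $v=g-g_\zeta$ satisfies $U^*v=0$. By (B.2),
$$
\|v\|_*^2\lesssim h^{2m}\langle Jv,v\rangle=\langle f,v\rangle-h^{2m}\langle Jg_\zeta,v\rangle\lesssim(\|f\|_*'+|\zeta|)\,\|v\|_* .
$$
This bounds $g$. The identity $|\mu|^2=\langle U\mu,g_\mu\rangle=\langle f-h^{2m}Jg,\,g_\mu\rangle$ then bounds $\mu$.

**Key idea.** The operator $\mathcal L$ is stable and almost commutes with position. A source at $s_a$ must therefore give a solution concentrated near $s_a$.

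**Step 4.** Fix a smooth embedding of $M$ in a Euclidean space. Let $p$ be one of its coordinates, shifted so that $p(s_a)=0$. Define
$$
\mathcal P(g,\mu)=\big(pg,\ (p(s_b)\mu_b)_b\big),\qquad\mathcal L_0=\mathcal L,\qquad\mathcal L_{n+1}=\mathcal P\mathcal L_n-\mathcal L_n\mathcal P .
$$
The operators $\mathcal L_n$ do not depend on the shift. Between the norms on the two sides of (B.3), we claim that $\|\mathcal L_n\|\lesssim h^{\min(n,2m)}$.

The off-diagonal blocks of $\mathcal L_n$ are $\mu\mapsto\sum_b\mu_b(p-p(s_b))^nu_b$ and, up to sign, its adjoint. They have norm $O(h^n)$. The remaining block is $h^{2m}J_n$, where $J_n$ has order $2m-n$ by (F2). With $r=\max(m-n/2,0)$,
$$
h^{2m}|\langle J_ng,v\rangle|\lesssim h^{2m}\|g\|_r\|v\|_r\lesssim h^{\min(n,2m)}\|g\|_*\|v\|_* .
$$

**Step 5.** The pair $\xi=(\psi_a,\,-h^{2m}(U^*\Sigma U)^{-1}\mathbf e_a)$ solves $\mathcal L\xi=(0,\mathbf e_a)$. By (B.3), its norm is $O(1)$. Since $\mathcal P(0,\mathbf e_a)=0$, for $n\ge1$ we have
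$$
0=\mathcal P^n\mathcal L\xi=\mathcal L\mathcal P^n\xi+\sum_{l=1}^n\binom nl\mathcal L_l\mathcal P^{n-l}\xi .
$$
By (B.3), Step 4 and induction, $\mathcal P^n\xi$ has norm $O(h^{\min(n,2m)})$. So does $p^n\psi_a$ in $L^2$. The lemma follows because $d(\cdot,s_a)^n\lesssim\sum_p|p|^n$, where the sum runs over the coordinates. ∎

We record two consequences:
$$
\|\psi_a\|_{L^1}\lesssim h,\qquad\|\psi_a\|_{L^2(\{d(\cdot,s_a)\ge\delta/4\})}\lesssim h^{\min(3,2m)}\lesssim h^2\omega(h). \tag{B.4}
$$
The first follows from $n\le2$ and Cauchy–Schwarz, since $\int_M(1+d(s,s_a)/h)^{-4}ds\lesssim h^2$. The second is the case $n=3$.

**Lemma 7 (Reading off a kernel).** *Let $D:L^2(M;\mathbb R^\tau)\to L^2(M)$ be bounded. Suppose its kernel $\kappa=(\kappa_1,\dots,\kappa_\tau)$ is bounded and Lipschitz on $\{d(s,s')\ge\delta/4\}$. If $a=(k,j)$ and $d(s_i,s_a)\ge\delta$, then for small $h$,*
$$
\langle w_i,D\psi_a\rangle=|R_i|^{1/2}\gamma_a\,\kappa_k(s_i,s_a)+O(h^2\omega(h)).
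$$
*The error depends on $D$ only through the stated bounds.*

*Proof.* Let $\chi:M\to[0,1]$ be a Lipschitz cutoff, equal to $1$ within distance $\delta/4$ of $s_a$ and to $0$ beyond $\delta/2$. By (B.4), the part $(1-\chi)\psi_a$ contributes $O(h^2\omega(h))$.

For small $h$, the region $R_i$ is at distance at least $\delta/4$ from the support of $\chi$. For $s\in R_i$, the function $f_s=\chi\,\kappa(s,\cdot)$ is thus uniformly bounded and Lipschitz. By (B.1),
$$
f_s=\sum_{b=(k',j')}(f_s)_{k'}(s_b)\,\gamma_bu_b+O(\omega(h))\quad\text{in }L^\infty .
$$
Pair this with $\psi_a$, and use $U^*\psi_a=\mathbf e_a$ and $\|\psi_a\|_{L^1}\lesssim h$. We get
$$
D(\chi\psi_a)(s)=\gamma_a\kappa_k(s,s_a)+O(h\,\omega(h))=\gamma_a\kappa_k(s_i,s_a)+O(h\,\omega(h)).
$$
Finally, integrate against $w_i$, whose integral is $|R_i|^{1/2}(1+O(\omega(h)))\asymp h$. ∎

**Proof of Theorem 2.** With $D=(D_1,\dots,D_\tau)$, we have $z_i^t=\langle w_i,Dy\rangle+\langle w_i,\varepsilon^t\rangle$. The regressors are $U^*y$, and they are uncorrelated with $\varepsilon^t$. The normal equations give
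$$
B^k_{ij}=\langle w_i,D\Sigma U(U^*\Sigma U)^{-1}\mathbf e_{(k,j)}\rangle=\langle w_i,D\psi_{(k,j)}\rangle .
$$
Lemma 7 applies by (F1). A change of variables gives $K_k(s,s')=\kappa_k(s,\Phi^k(s'))\,\mathrm{Jac}\,\Phi^k(s')$. Hence
$$
B^k_{ij}=\sqrt{|R_i||R_j|}\,K_k(s_i,s_j)+O(h^2\omega(h)).
$$
Dividing by $\sqrt{|R_i||R_j|}\asymp h^2$ concludes the proof. ∎

## C Nonlinear Teleconnections

We prove Theorem 3. Iterating (3) gives
$$
x^0=\sum_{n\ge0}A^n\varepsilon^{-n}+b,\qquad b=\sum_{n\ge0}A^n\mathcal N(x^{-n-1}).
$$
The first sum has covariance $C$, and $b$ is uniformly bounded in $H^{2m+2}$. So $\mathbb E\langle g,x^0\rangle^2\lesssim\|g\|_{-m}^2$. Also $\mathrm{Var}\langle g,x^0\rangle\ge\langle g,Qg\rangle$. Theorem 1 therefore applies to the centered field.

Put $\Psi=CW(W^*CW)^{-1}$ and $\psi=\Psi\mathbf e_j$. The covariance $\Sigma=TCT^*$ is of Matérn type by (F4). For this $\Sigma$, the function $\psi_{(1,j)}$ of Appendix B equals $T\psi$. In particular, $\|\psi\|_{L^1}\lesssim h$.

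**Step 1: The latents nearly determine the field.** The map $\Psi W^*$ is an orthogonal projection for the product $\langle\cdot,C^{-1}\cdot\rangle$, and $W^*(1-\Psi W^*)=0$. By (B.2) with $\Phi$ the identity, $\|(1-\Psi W^*)g\|_0\lesssim h^m\|g\|_m$. By duality,
$$
\mathbb E\langle f,\,x^0-\Psi z^0\rangle^2\lesssim h^{2m}\|f\|_0^2\qquad(f\in L^2). \tag{C.1}
$$
Let $F_i(x)=\langle w_i,Ax+\mathcal N(x)\rangle$, so that $G_i(z^0)=\mathbb E[F_i(x^0)\mid z^0]$. Applying (C.1) to $A^*w_i$ and to each $b_n$ gives
$$
\mathbb E\big(F_i(x^0)-G_i(z^0)\big)^2\le\mathbb E\big(F_i(x^0)-F_i(\Psi z^0)\big)^2\lesssim h^{2m}. \tag{C.2}
$$

**Step 2: Integration by parts.** Let $F:L^2\to\mathbb R$ be $C^1$, with $F$ and $F'$ of at most linear growth. We claim that
$$
\mathbb E[F'(x^0)\psi]=\mathbb E\Big[F(x^0)\big(\langle C^{-1}\psi,x^0\rangle+\langle\psi,\beta\rangle\big)\Big], \tag{C.3}
$$
where the random function $\beta$ does not depend on $F$ or $W$, and $\mathbb E\|\beta\|_{L^\infty}^2<\infty$.

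We use the Gaussian identity $\mathbb E[H'(\varepsilon)v]=\mathbb E[H(\varepsilon)\langle Q^{-1}v,\varepsilon\rangle]$. It holds for $v\in H^{2m}$ and $H$ in the same class as $F$ [22]. Define
$$
\zeta_n=CA^{*n}C^{-1}\psi,\qquad v_n=\zeta_n-\big(A+\mathcal N'(x^{-n-1})\big)\zeta_{n+1}.
$$
Since $C^{-1}\psi\in L^2$, the norms $\|\zeta_n\|_{2m}$ are summable.

Let $H_n(x)=\mathbb E[F(x^0)\mid x^{-n}=x]$, which is again in the same class as $F$. The chain rule and the Gaussian identity, applied conditionally on $x^{-n-1}$, give
$$
\mathbb E[H_n'(x^{-n})\zeta_n]-\mathbb E[H_{n+1}'(x^{-n-1})\zeta_{n+1}]=\mathbb E[H_n'(x^{-n})v_n]=\mathbb E[F(x^0)\langle Q^{-1}v_n,\varepsilon^{-n}\rangle].
$$
In the same way, $\mathbb E[H_n'(x^{-n})\zeta_n]=\mathbb E[F(x^0)\langle Q^{-1}\zeta_n,\varepsilon^{-n}\rangle]$, which tends to zero. Summing over $n$,
$$
\mathbb E[F'(x^0)\psi]=\mathbb E\Big[F(x^0)\sum_{n\ge0}\langle Q^{-1}v_n,\varepsilon^{-n}\rangle\Big].
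$$
Since $C-ACA^*=Q$, we have $\zeta_n-A\zeta_{n+1}=QA^{*n}C^{-1}\psi$. These terms contribute $\langle C^{-1}\psi,x^0-b\rangle$ to the sum. So (C.3) holds with
$$
\beta=-C^{-1}b-\sum_{n\ge0}C^{-1}A^{n+1}C\xi_n,\qquad\xi_n=\mathcal N'(x^{-n-1})^*Q^{-1}\varepsilon^{-n}.
$$
Each $\xi_n$ is a combination of the smooth functions $b_1,\dots,b_q$, whose coefficients have uniformly bounded second moments. The norms of $A^n$ on $H^{2m+2}$ are summable, so $\mathbb E\|\beta\|_2^2<\infty$. The claim follows since $H^2\subset L^\infty$.

**Step 3: The derivative of $G_i$.** Split $\varepsilon^0$ into a linear function of the nondegenerate Gaussian vector $W^*\varepsilon^0$ and an independent remainder. Differentiation under the expectation then shows that $z^0$ has a positive $C^1$ density and that $G_i$ is $C^1$.

For $f\in C_c^1(\mathbb R^{d_z})$, apply (C.3) to
$$
F(x)=f(W^*x)\,\big[F_i(x)-G_i(W^*x)\big].
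$$
The bracket has conditional mean zero given $z^0$. Moreover, $\langle C^{-1}\psi,x^0\rangle$ is a function of $z^0$, because $C^{-1}\psi$ lies in the span of $W$. So this term drops out, as does the term containing $\partial_jf$. Since $W^*\psi=\mathbf e_j$ and $f$ is arbitrary,
$$
\partial_jG_i(z^0)=\mathbb E[F_i'(x^0)\psi\mid z^0]-\mathbb E\big[(F_i(x^0)-G_i(z^0))\langle\psi,\beta\rangle\mid z^0\big].
$$
By (C.2) and $\|\psi\|_{L^1}\lesssim h$, the last term has expected absolute value $O(h^{m+1})$, which is $O(h^2\omega(h))$.

**Step 4: Conclusion.** Apply Lemma 7 to $(A+\mathcal N'(x))T^{-1}$. Uniformly in $x$,
$$
F_i'(x)\psi=\sqrt{|R_i||R_j|}\,K_x(s_i,s_j)+O(h^2\omega(h)).
$$
The value $K_x(s_i,s_j)$ is a uniformly Lipschitz function of the indices $\langle b_n,x\rangle$. By (C.1), $K_{x^0}(s_i,s_j)$ differs from its conditional mean given $z^0$ by $O(h^m)$ in expectation. Combining this with Step 3 proves the theorem. ∎

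## D Rotated Principal Components

We prove Theorem 4. We identify matrices in the basis $(v_j)$ with operators on the complexification of $\mathcal H_L$. Let $\Pi$ be the projection onto the harmonics of degree exactly $L$. It has rank $2L+1$.

Consider linear maps $X$ from $\mathbb R^3$ to such operators. Define a group action and a seminorm by
$$
(g\cdot X)(u)=T_gX(g^{-1}u)T_g^{-1},\qquad[X]^2=\frac1{2L+1}\sum_{n=1}^3\|X(e_n)\Pi\|_F^2 .
$$
Here $(e_n)$ is any orthonormal frame and $\|\cdot\|_F$ is the Frobenius norm. The seminorm does not depend on the frame and is invariant under the action.

The placement of the components defines the *position operator*
$$
Y(u)v_j=(u\cdot s_j)\,v_j .
$$

**Key idea.** If the graph were local for many winds, $Y$ would be almost invariant under rotations. An invariant position operator would have to map the top harmonics to degree $L+1$, which has been discarded.

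**Step 1: $Y$ is far from invariant.** Let $\bar Y=\int g\cdot Y\,dg$. Each $\bar Y(u)$ is real and symmetric, and $T_g\bar Y(u)T_g^{-1}=\bar Y(gu)$. We show that $[Y-\bar Y]^2\ge1/2$.

Fix an oriented orthonormal frame. Let $\psi$ be the unit-norm positive multiple of the harmonic $s\mapsto((e_1+ie_2)\cdot s)^L$. A rotation by an angle $t$ about $e_3$ multiplies $\psi$ by $e^{-iLt}$. It multiplies $(\bar Y(e_1)+i\bar Y(e_2))\psi$ by $e^{-i(L+1)t}$. No nonzero element of $\mathcal H_L$ transforms in this way, so
$$
(\bar Y(e_1)+i\bar Y(e_2))\psi=0 .
$$

The vector $\bar Y(e_3)\psi$ transforms like $\psi$, and in $\mathcal H_L$ only multiples of $\psi$ do so. Hence $\bar Y(e_3)\psi=\lambda\psi$ with $\lambda$ real. Complex conjugation gives $\bar Y(e_3)\bar\psi=\lambda\bar\psi$. The half-turn about $e_1$ sends $\psi$ to $\bar\psi$ and $e_3$ to $-e_3$, which gives $\bar Y(e_3)\bar\psi=-\lambda\bar\psi$. Therefore $\bar Y(e_3)\psi=0$.

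The operators $Y(e_n)$ commute, and their squares sum to the identity. With $X=Y-\bar Y$, we obtain
$$
\begin{aligned}
1&=\|(Y(e_1)+iY(e_2))\psi\|^2+\|Y(e_3)\psi\|^2\\
&=\|(X(e_1)+iX(e_2))\psi\|^2+\|X(e_3)\psi\|^2\le2\sum_{n=1}^3\|X(e_n)\psi\|^2 .
\end{aligned}
$$
The operator $\sum_nX(e_n)^*X(e_n)$ does not depend on the frame. By Schur's lemma, the average of $\psi\psi^*$ over frames is $\Pi/(2L+1)$. Averaging gives $[X]^2\ge1/2$.

**Step 2: A small remote weight gives a small commutator.** Write $B=B(g)=T_gD$ and
$$
E_g(u)=Y(gu)B-BY(u).
$$
The entries of $E_g(u)$ are $B_{ij}\,(u\cdot y_{ij})$, where $y_{ij}=g^{-1}s_i-s_j$. Note that $|y_{ij}|\le\min\{2,\ d(s_i,gs_j)\}$.

Fix a smooth, compactly supported $\chi:\mathbb R^3\to[0,1]$ equal to $1$ on the unit ball. Split the entries using $1=\chi(y_{ij}/\delta)+(1-\chi(y_{ij}/\delta))$.

For the first part, write $(e_n\cdot y)\chi(y)=\int\hat f_n(\xi)e^{i\xi\cdot y}d\xi$ with $\hat f_n\in L^1$. Its entries for $u=e_n$ are
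$$
\delta\int\hat f_n(\xi)\;e^{i\xi\cdot g^{-1}s_i/\delta}\,B_{ij}\,e^{-i\xi\cdot s_j/\delta}\,d\xi .
$$
The exponentials are diagonal unitary factors, and $\|B\|_{\mathrm{op}}\le1$. So this part has operator norm at most $\delta\|\hat f_n\|_{L^1}$. Its seminorm is thus at most $c_1\delta$, for an absolute constant $c_1$.

The second part vanishes unless $d(s_i,gs_j)\ge\delta$. Its seminorm is at most $2\sqrt{S(g)/(2L+1)}$. Since $\sqrt{d_z}\le2L+1$,
$$
[E_g]\le c_1\delta+2\eta\qquad\text{on }\ \mathcal G=\{g:S(g)\le\eta^2\sqrt{d_z}\}.
$$

**Step 3: The set $\mathcal G$ is small.** Since $D\Pi=\rho_L\Pi$,
$$
T_g^{-1}E_g(u)\Pi=\rho_L\,(g^{-1}\cdot Y)(u)\,\Pi-DY(u)\Pi .
$$
The last term does not depend on $g$. So for $g_1,g_2\in\mathcal G$,
$$
[g_1^{-1}\cdot Y-g_2^{-1}\cdot Y]\le\theta:=2(c_1\delta+2\eta)/\rho_L .
$$

Define $f(k)=[k\cdot Y-Y]$ on $SO(3)$, and let $\mathcal A=\{f\le\theta\}$. For any $g_1\in\mathcal G$, the set $\mathcal A$ contains $\mathcal Gg_1^{-1}$. Hence $\mathbb P(\mathcal G)\le\mathbb P(\mathcal A)$.

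The function $f$ is continuous, vanishes at the identity, and satisfies $|f(kk')-f(k)|\le f(k')$. By Step 1, $\max f\ge[Y-\bar Y]\ge1/\sqrt2$. Since $SO(3)$ is connected, for each integer $n$ with $0\le3n\theta\le1/\sqrt2$ there is a $k_n$ with $f(k_n)=3n\theta$.

On $k_n\mathcal A$, the values of $f$ lie within $\theta$ of $3n\theta$. These translates are therefore disjoint, and there are more than $1/(3\sqrt2\,\theta)$ of them. It follows that
$$
\mathbb P(\mathcal G)\le3\sqrt2\,\theta\le\frac{c\,(\delta+\eta)}{\rho_L}
$$
for an absolute constant $c$. ∎
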